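# Near-Optimal Postponement of Attribute Evaluation in Incremental Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalles and Morris gave a lower bound on the number of new instances that a node can absorb before a competing attribute overtakes the installed one in information gain. This paper studies the best possible such bound, for nominal attributes whose values may arrive in any combination. If instances may be fractional, the best bound for two classes is computed to within one instance in a near-linear number of arithmetic operations. For arbitrarily many classes it has a polynomial-time approximation scheme, up to one instance, and no fully polynomial scheme unless P = NP. The bounds are also safe for whole instances, where they lose a further explicit additive term. That term is constant when the table dimensions are fixed and the competitor's gain is bounded away from zero.

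**Keywords:** Incremental algorithm, decision tree induction, information gain, approximation scheme

## 1. Introduction

A top-down decision tree learner such as ID3 (Quinlan, 1986) places at each node the attribute with the largest information gain. Its incremental counterpart ID5R (Utgoff, 1989) repeats this choice whenever an instance reaches the node. Many of these repetitions could be skipped if one knew how long the current choice must last.

Kalles and Morris (1996) gave such a guarantee for two classes. Suppose that a node holds $N$ instances, that the installed attribute and a competitor have conditional entropies $E_1\le E_2$ in bits, and that the largest bucket of the installed attribute has size $b$. They showed that the preference survives

$$\left\lfloor \frac{(N+1)(E_2-E_1)}{\log_2 b+2+\log_2 e}\right\rfloor \tag{1}$$

further instances, up to a cap of $b$.

Later work offers other sufficient conditions. The smoothness estimates used for dynamic approximate trees (Bressan and Sozio, 2023) and the tight continuity bound for conditional entropy (Alhejji and Smith, 2019) give guarantees in terms of the score difference. Meyer et al. (2021) certify Gini trees against added instances by interval arithmetic, which is sound but may be inconclusive. Zaffalon and Hutter (2005) and Hutter (2009) bound and compare posterior expected mutual informations under fractional virtual observations. Their bounds are conservative, and are accurate when the added weight is small.

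The present paper asks for the largest guarantee that is true at a given node. With fractional instances allowed, we compute it to within one instance for two classes (Theorem 2). For any number of classes we approximate it within any fixed relative error, plus one instance (Theorem 3), and show that a fully polynomial scheme would imply P = NP (Theorem 4). Theorem 1 bounds the difference between fractional and whole instances. Section 4 exhibits nodes where (1), and every monotone bound based only on $N$ and the score difference, gives $O(1)$ steps, while the new bound gives about $\sqrt N$.

## 2. Overview of the problem

Fix a node, its installed attribute $F_1$ and a competitor $F_2$. Both are nominal, each has at least two values, and together they have $m$ values. There are $K\ge2$ classes. The tables $X=(x_{ik})$ and $Y=(y_{jk})$ count the instances by class and by the value of $F_1$ and $F_2$ respectively. Row sums are written $x_i$, column sums $x^k$, columns $x_{\cdot k}$, and totals $|X|=|Y|=N$.

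Put $\phi(t)=t\ln t$, with $\phi(0)=0$. For a nonnegative vector $z$ put $\Phi(z)=\phi(|z|)-\sum_l\phi(z_l)$. This function is concave and homogeneous of degree one. Let $\mathcal E(X)$ be the sum of $\Phi$ over the rows of $X$. The information gain, multiplied by the total, is

$$G(X)=\Phi(\text{column sums})-\mathcal E(X)=\Phi(\text{row sums})-\sum_k\Phi(x_{\cdot k}). \tag{2}$$

We call $G(X)-G(Y)=\mathcal E(Y)-\mathcal E(X)$ the *lead*. We assume that it is nonnegative and that $G(X)>0$. Ties leave $F_1$ in place.

Any combination of values and class may arrive. New instances therefore add arbitrary nonnegative tables $U$ and $V$ to $X$ and $Y$, subject only to $U$ and $V$ having the same vector $c$ of column sums. Let $a^*$ be the largest number such that no addition of at most $a^*$ whole instances makes the lead negative. No valid guarantee exceeds $a^*$.

Allowing real entries in $U$ and $V$, define the continuous functions

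$$f(c)=\min_U G(X+U),\quad g(c)=\max_V G(Y+V),\quad \Lambda=f-g,\quad \Delta(t)=\min_{|c|=t}\Lambda(c).$$

The fractional counterpart of $a^*$ is the *horizon*

$$\rho=\max\{t:\Delta(t)\ge0\}.$$

By (2), $G$ is convex when the column sums are fixed. Hence $g(c)$ is attained by placing the new weight of each class in a single row.

Running times of our algorithms count real arithmetic operations, including logarithms and exponentials. We use the ellipsoid method in its standard form: an efficiently evaluable convex function, bounded by $M$ on an explicit polytope, can be minimized to within $\tau$ in time polynomial in the description and $\log(M/\tau)$ (Nemirovski and Yudin, 1983; Grötschel et al., 1988).

## 3. Description and theoretical analysis of the method

### 3.1. The effect of additional instances

Let $d(w,z)=w\ln(w/z)-w+z$. This function is nonnegative, jointly convex and homogeneous, and hence subadditive. Expanding the logarithms gives, for all nonnegative vectors $r$ and $s$,

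$$\sum_{i,k}d(x_{ik},r_is_k)=G(X)+\sum_{i,k}d\!\left(\frac{x_ix^k}{|X|},\,r_is_k\right). \tag{3}$$

Thus $G(X)$ is the minimum of the left side over $r$ and $s$. In particular, deleting a row or a column cannot increase $G$.

Now consider a cell with entry $y$ in a table of total $Z$. Let $b$ and $b'$ be the remaining weights in its row and column, and let $o$ be the weight outside both. The *excess* of the cell is $yZ-(y+b)(y+b')=yo-bb'$. Excesses sum to zero along every row and column. For $y>0$,

$$\frac{\partial G}{\partial y}=\ln\frac{yZ}{(y+b)(y+b')}\ \ge\ \frac{yo-bb'}{yZ}. \tag{4}$$

Call a cell *favorable* if its excess is nonnegative. Adding $s$ to a cell raises its excess by $so$. Integrating (4), we find that adding $t$ to a favorable cell raises $G$ by at least

$$\frac{o\,t^2}{2(y+t)(Z+t)}. \tag{5}$$

**LEMMA 1.** *In each coordinate, $f$ is nonincreasing and $g$ is nondecreasing.*

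**Proof:** Take any nonzero table $W$ and any $c\ge0$, and put $u_{ik}=c_kw_i/|W|$. By (3) and subadditivity,

$$G(W+U)\le\sum_{i,k} d\!\left(w_{ik}+u_{ik},\ \frac{w_iw^k}{|W|}+u_{ik}\right)\le G(W).$$

This proves the claim for $f$. For $g$, every column contains a favorable cell, and (5) applies. ■

So any further weight given to the competitor's table can be matched in the table of $F_1$ without raising the gain of $F_1$. We use this repeatedly.

**LEMMA 2.** *For $s,t\ge0$,*

$$\Delta(s+t)\le\Delta(s)-\frac{t^2}{8(N+s+t)}.$$

*Moreover, $\rho\le(K-1)N$.*

**Proof:** Take an addition attaining $\Delta(s)$ and a favorable cell of $Y+V$. The excesses of the cells outside its row and column sum to its own excess, so one of those cells is also favorable. Add $t/2$ to the larger of the two entries, which does not lower $G$. The smaller cell is still favorable and now has $o\ge y+t/2$. Add $t/2$ to it and apply (5).

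Raising every entry of $X$ to the maximum of its row takes weight at most $(K-1)N$ and makes the gain zero. Since $\Delta$ is strictly decreasing, the second claim follows. ■

These lemmas bound the price of allowing fractional instances. Put

$$L=\sum_{i,k}\frac1{2(x_{ik}+1)}+\sum_j\frac1{2(y_j+1)}\ \le\ \frac{mK}2 .$$

**THEOREM 1.**

$$\lfloor\rho\rfloor\le a^*\le\rho+\min\left\{8L+\sqrt{8LKN},\ \frac{LKN}{G(Y)}\right\}.$$

**Proof:** The lower bound holds because $\Delta$ is decreasing.

Let $t$ exceed the displayed minimum. We claim that $\Delta(\rho+t)<-L$. For the first term this follows from Lemma 2 and $N+\rho\le KN$. For the second, take an addition attaining $\Delta(\rho)=0$. Lemma 1 gives $G(Y+V)\ge G(Y)$. Adding a multiple of $Y+V$ of weight $t$ therefore raises the competitor's gain by at least $tG(Y)/(KN)>L$.

View an addition attaining $\Delta(\rho+t)$ as a circulation that passes from a source to the values $j$, then to the classes, then to the values $i$, and back through one arc carrying the total. By integrality of flow polytopes, it is the mean of a random integral circulation in which each arc is rounded up or down.

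In the lead $\mathcal E(Y+V)-\mathcal E(X+U)$, the terms $-\phi$ do not increase in expectation. The remaining terms are $\phi(x_{ik}+u_{ik})$ and $\phi(y_j+v_j)$. The chord of $\phi$ over $[n,n+1]$ exceeds $\phi$ by at most $1/e$ for $n=0$ and $1/(8n)$ for $n\ge1$, hence always by at most $1/(2n+2)$. So rounding raises the expected lead by at most $L$.

Some addition of at most $\lceil\rho+t\rceil$ whole instances thus makes the lead negative, and $a^*<\rho+t$. ■

For fixed $m$ and $K$, this gives $a^*=\rho+O(1)$ if the competitor's gain $G(Y)/N$ is bounded away from zero. The same holds if all counts appearing in $L$ are $\Omega(N)$.

### 3.2. Two classes

Write the rows of $X$ as $(p_i,n_i)$ and put $c=(u,v)$. To bring every row to the odds $\omega$, one needs the positive and negative weights

$$w_+(\omega)=\sum_i(\omega n_i-p_i)_+,\qquad w_-(\omega)=\sum_i(p_i/\omega-n_i)_+ .$$

Hence $a_0=\min_{\omega>0}\,(w_+(\omega)+w_-(\omega))$ is the least weight that can reduce the gain of $F_1$ to zero. We have $0<a_0\le N$. The clipping of odds in the next lemma resembles that of Huber (1965).

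**LEMMA 3.** *We have $\rho<a_0$. Let $u,v>0$ and $u+v<a_0$, and solve $w_+(\alpha)=u$ and $w_-(\beta)=v$. Then $\alpha<\beta$, and:*

1. *$f(u,v)$ is attained by raising all odds below $\alpha$ to $\alpha$ and lowering all odds above $\beta$ to $\beta$.*
2. *$g(u,v)$ is attained by placing $u$ in one row and $v$ in a different row.*

**Proof:** Take $c$ of weight $a_0$ with $f(c)=0$, and a class with $c_k>0$. Keep the other column of $Y+V$ fixed. Two different placements of $c_k$ cannot both make the columns proportional. So $g(c)>0$ and $\rho<a_0$.

If $\alpha\ge\beta$, then $a_0\le w_+(\beta)+w_-(\beta)\le u+v$, a contradiction.

The function $\Phi(p,n)$ lies below its tangent planes. As the odds increase, its slope in $p$ decreases and its slope in $n$ increases. At an empty row any tangent plane may be used.

After clipping, all odds lie in $[\alpha,\beta]$, and each class has been added only where its slope is largest. The tangent planes therefore show that clipping maximizes $\mathcal E(X+U)$.

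For part 2, each class may be placed in a single row. If the two rows coincide, compare that row with any other in the final table. Move the new positives there if its odds are at least as high, and otherwise move the new negatives. The tangent planes show that $\mathcal E(Y+V)$ does not increase. ■

**THEOREM 2.** *For two classes, $O(m\log^3(mN))$ operations suffice to compute an integer $a\le a^*$ with*

$$\lfloor\rho\rfloor\le a\le\rho+1 .$$

*If $F_1$ is binary and $a+1<a_0$, then $a=a^*$.*

**Proof:** For an integer $t\ge0$, let $\bar\Delta(t)$ be the minimum of $\Lambda(u,t-u)$ over integers $0\le u\le t$. By Lemma 1, $\bar\Delta$ is nonincreasing and

$$\bar\Delta(t+1)\le\Delta(t)\le\bar\Delta(t).$$

Let $a$ be the largest integer below $a_0$ with $\bar\Delta(a)\ge0$. Whole instances give integer $u$ and $v$, so $a\le a^*$. The displayed inequalities and $\rho<a_0$ give $\lfloor\rho\rfloor\le a\le\rho+1$.

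Lemma 3 extends by continuity to $u=0$ and $v=0$. If $F_1$ is binary, the additions it describes are integral whenever $u$ and $v$ are. So if $a+1<a_0$, whole instances attain $\bar\Delta(a+1)<0$, and $a=a^*$.

It remains to find $a$ by bisection. Sorting the rows of $X$ by odds yields $a_0$ and the breakpoints of $w_+$ and $w_-$.

Let $A_j(u)$ be the increase in $\Phi$ when $u$ positives join row $j$ of $Y$. Define $B_j(v)$ likewise for negatives. If row $j$ holds $n'_j$ negatives, then $A_j'(u)$ is a fixed strictly increasing function of $n'_j/(y_j+u)$. So the derivative of $A_j-A_l$ vanishes either identically or at most once on $u>0$. Since $A_j(0)=A_l(0)$, Rolle's theorem shows that distinct curves meet at most once on $u>0$.

The lower envelope of any subfamily therefore has $O(m)$ pieces (Sharir and Agarwal, 1995). On the integers up to $N$ it can be built in $O(m\log m\log N)$ operations, by merging halves and locating crossings by bisection. The same holds for the $B_j$.

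To enforce distinct rows, split the row indices by one binary digit. Take the envelope of the $A_j$ over one part and that of the $B_l$ over the other. The $O(\log m)$ ordered splits cover all pairs $j\ne l$, and their envelopes are computed once.

For a given $t$ and split, the breakpoints divide the range of $u$ into $O(m)$ intervals. On each interval, the raised rows of $X$ share the same odds, so by homogeneity they can be pooled into one row $(p,n)$. The lowered rows can be pooled into $(\bar p,\bar n)$. Up to a constant obtained from prefix sums, the lead is

$$A_j(u)+B_l(t-u)-\Phi(p+u,n)-\Phi(\bar p,\bar n+t-u). \tag{6}$$

Its derivative is the logarithm of a ratio of two products of four linear factors. It thus has the sign of a polynomial of degree at most four. Bisection on this polynomial and its derivatives locates the monotone stretches of (6), and hence its integer minimum, in $O(\log N)$ operations. Summing over the intervals, the splits and the $O(\log N)$ values of $t$ gives the stated cost. ■

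### 3.3. Arbitrarily many classes

With many classes, the vectors $c$ can no longer be searched directly. The scheme below combines two estimates. One has an error proportional to the added weight, and suffices when the lead falls quickly. The other is accurate when the lead falls slowly.

We begin with $f$. By (3) and Lemma 1, empty rows and columns of $X$ do not affect $f$, and we discard the empty rows. Although $G$ is not convex, a logarithmic change of variables, as in geometric programming, shows that $f$ is.

**LEMMA 4.** *For $|c|\le a$, $f(c)$ is the value of an explicit minimization problem that is jointly convex in $c$ and $O(mK)$ auxiliary variables.*

**Proof:** Omit empty columns. By (3) and Lemma 1,

$$f(c)=\min_{U,\alpha,\beta}\sum_{i,k}\psi_{ik}(u_{ik},\alpha_i+\beta_k),\qquad \psi_{ik}(u,\zeta)=\min_{x_{ik}\le w\le x_{ik}+u}d(w,e^\zeta),$$

where $U\ge0$ has column sums at most $c$. We may restrict $\alpha_i$ and $-\beta_k$ to $[0,\ln(N+a)]$. With $x=x_{ik}$ and $z=e^\zeta$,

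$$\psi_{ik}(u,\zeta)=d(x,z)\,\mathbf 1[z<x]+\min_{0\le w\le x+u}d(w,z).$$

The first term is a convex function of $\zeta$ continued as a constant beyond its minimum, so it is convex. The second is jointly convex in $(u,z)$ and nondecreasing in $z$. It therefore remains convex after the substitution $z=e^\zeta$. ■

Fixing the vector $r$ in (3) separates the classes. For $r>0$ define the convex program

$$f^r_k(v)=\min\Big\{\sum_i d(w_i,r_is):\ s\ge0,\ w\ge x_{\cdot k},\ |w|\le x^k+v\Big\}.$$

By (3) and Lemma 1, $\sum_kf^r_k(c_k)\ge f(c)$. The next lemma shows that few vectors $r$ need to be tried. It uses exhaustive sampling in the spirit of Arora et al. (1999).

**LEMMA 5.** *Fix $0<\gamma\le1/2$. Given $a>0$, one can list, in time polynomial in $m$, $K$ and $\log(N+a)$, positive vectors such that every $c$ with $|c|=a$ has a listed $r$ with*

$$\sum_kf^r_k(c_k)\le f(c)+\gamma a .$$

**Proof:** Let $J=\lceil384/\gamma^4\rceil$. Choose a multiple $S'$ of $1/J$ in $[0,1-\gamma/4]$, classes $k_1,\dots,k_J$, and powers $h_1,\dots,h_J$ of $1+1/J$ in $[1,2(N+a)]$. The map

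$$M_i(z)=x_i+\frac{S'}J\sum_{l=1}^J(z-h_lx_{ik_l})_+$$

is a piecewise linear contraction with factor at most $1-\gamma/4$. Let $\hat r_i\ge x_i$ be its fixed point. List $\hat r$ for every such choice.

Given $c$, let $W=X+U$ minimize $G(W)+\gamma|U|/2$ over $U\ge0$ with column sums at most $c$. Then $G(W)\le f(c)+\gamma a/2$. Put $r_i=w_i$ and $s_k=w^k/|W|$. By (3), $W$ also minimizes $\sum d(w_{ik},r_is_k)+\gamma|U|/2$ with $r$ and $s$ held fixed. The optimality conditions of this convex problem give

$$w_{ik}=\max(x_{ik},\sigma_kr_i),\qquad 0\le\sigma_k\le e^{-\gamma/2}s_k .$$

Thus $S=\sum_k\sigma_k\le1-\gamma/4$, and

$$u_i=r_i-x_i=\sum_{k:\,\sigma_k>0}\sigma_k\,(r_i-x_{ik}/\sigma_k)_+\le Sr_i. \tag{7}$$

In particular $x_i\ge\gamma r_i/4$. If $S=0$, then $r$ itself is listed, so assume $S>0$. Since the counts are integers and $r_i\le N+a$, capping the factor $1/\sigma_k$ at $N+a$ does not change (7).

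Draw $k_1,\dots,k_J$ independently with probabilities $\sigma_k/S$. Obtain $h_l$ by rounding the capped $1/\sigma_{k_l}$ up, and $S'$ by rounding $S$ down. Each variable $S'(r_i-h_lx_{ik_l})_+$ lies in $[0,r_i]$. Its mean is at most $u_i$, and falls short of $u_i$ by at most $\min(u_i,2r_i/J)$. Adding the variance of the average to its squared bias gives

$$\mathbb E\,(M_i(r_i)-r_i)^2\le 3r_iu_i/J .$$

By contraction, $|\hat r_i-r_i|\le(4/\gamma)|M_i(r_i)-r_i|$. Since $d(r_i,\hat r_i)\le(r_i-\hat r_i)^2/\hat r_i$ and $\hat r_i\ge\gamma r_i/4$,

$$\mathbb E\sum_i d(r_i,\hat r_i)\le\frac{192\,a}{\gamma^3J}\le\frac{\gamma a}2 .$$

Finally, (3) gives $\sum_kf_k^{\hat r}(c_k)\le G(W)+\sum_id(r_i,\hat r_i)$. ■

The next step assigns the classes to rows of $Y$, using a convex relaxation and randomized rounding (Raghavan and Thompson, 1987). The relaxation charges separately for large items, an idea used in scheduling by Azar and Epstein (2005).

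**LEMMA 6.** *Fix $0<\gamma\le1/2$. Given $a\ge1$ and a grid of step $a/M$ with $M$ an integer, one can compute, in time polynomial in $m$, $K$, $M$ and $\log(N+a)$, a number $\hat P$ such that*

$$\Delta((1+4\gamma)a)-12\gamma a\ \le\ \hat P\ \le\ \Lambda(c)+2\gamma a$$

*for every grid vector $c$ with $|c|=a$.*

**Proof:** Put $\delta=\gamma^2e^{-4/\gamma}/64$. An *option* $(j,v)$ for a class places the grid weight $v\in[0,a]$ in row $j$ of $Y$. Enumerate:

- a vector $r$ from Lemma 5;
- a set of at most $2/\delta$ *fixed* classes, containing all those with $x^k>\delta N$;
- one option for each fixed class, of total weight at most $a$.

Every other class may use any option with $v\le\delta a$.

*The relaxation.* Let $\xi_k$ be a probability distribution on the options allowed for class $k$. Write $|\xi|$ for the expected added weight and $T_j$ for the expected final sum of row $j$. Let $\ell$ be the tangent to $\phi$ at $N+a$. Define

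$$R_j(\xi)=\sup_{h>0}\Big[T_j\ln h+T_j-h+\sum_k\sum_{v>h}\xi_k(j,v)\,d(v,h)\Big],$$

$$F(\xi)=\sum_jR_j(\xi)-\ell(N+|\xi|)+\sum_{k,j,v}\xi_k(j,v)\big[f^r_k(v)+\Phi(y_{\cdot k}+ve_j)\big],$$

where $e_j$ is a unit vector. The bracket in $R_j$ is affine in $\xi$, so $F$ is convex. The bracket is also concave and piecewise elementary in $h$, so $F$ can be evaluated efficiently.

Let $P(s)$ be the minimum of $F$ subject to $|\xi|\le s$. Let $\hat P$ estimate from above, to within $\gamma a$, the least $P(a)$ over the enumeration.

Suppose that $\xi$ is deterministic, and describes a table $V$ with column sums $c$. The function $v\mapsto d(v,h)\mathbf 1[v>h]$ is nondecreasing and superadditive. Also $T_j\ln h+T_j-h=\phi(T_j)-d(T_j,h)$. Hence $R_j=\phi(T_j)$. Since $\ell\le\phi$, equation (2) gives

$$F(\xi)\ \ge\ \sum_kf_k^r(c_k)-G(Y+V)\ \ge\ f(c)-G(Y+V). \tag{8}$$

The first inequality is an equality when $|c|=a$. For such a grid vector $c$, fix the classes with $x^k>\delta N$ or $c_k>\delta a$, take $V$ attaining $g(c)$, and apply Lemma 5. This proves the upper bound on $\hat P$.

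*Rounding.* Fix any enumerated program and put $a'=(1+\gamma)a$. The function $P$ is convex and nonincreasing. Let $-\mu\le0$ be a subgradient at $a'$, and let $\xi$ attain $P(a')$. Then $\xi$ minimizes $F+\mu|\cdot|$ without the weight constraint, and $P(a')+\mu\gamma a\le P(a)$.

Draw the options independently, obtaining $\tilde\xi$ with row sums $\tilde T_j$. Given that a class draws $(j,v)$, the mean of $\tilde T_j$ is at most $T_j+v$. Split the first factor of $\tilde T_j\ln\tilde T_j$ into its summands and apply Jensen's inequality to the logarithm. This gives

$$\mathbb E\,\phi(\tilde T_j)\le\phi(T_j)+\sum_{k\text{ not fixed}}\ \sum_v\xi_k(j,v)\,v\ln(1+v/T_j).$$

Rows with $T_j=0$ contribute nothing. For the others, bound $R_j(\xi)$ below by taking $h=T_j$, and use

$$v\ln(1+v/T)-d(v,T)\mathbf 1[v>T]\le v\min(v/T,1).$$

Call an option of a non-fixed class *heavy* if $v>\gamma T_j$, and let $H$ be the expected weight of the heavy options drawn. We obtain

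$$\mathbb EF(\tilde\xi)-F(\xi)\le2\gamma a+H .$$

Consider the following three events.

1. $F(\tilde\xi)+\mu|\tilde\xi|$ exceeds $F(\xi)+\mu|\xi|$ by at most $4\gamma a+2H$. The difference is nonnegative, so by Markov's inequality this fails with probability at most $1/2$.
2. The total weight drawn and the heavy weight drawn are each within $\gamma a$ of their means. Both variances are at most $2\delta a^2$, so by Chebyshev's inequality this fails with probability at most $1/16$.
3. The heavy options drawn for which $\tilde T_j>16v/\gamma$ have weight at most $H/2$. For a heavy option $T_j+v\le2v/\gamma$, so their expected weight is at most $H/8$. This event fails with probability at most $1/4$.

Choose an outcome in which all three hold. Let $Q$ be the weight of the heavy options drawn for which $\tilde T_j\le16v/\gamma$. Then $Q\ge H/2-\gamma a$, and so

$$F(\tilde\xi)\le P(a)+8\gamma a+4Q,\qquad |\tilde\xi|\le(1+2\gamma)a .$$

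If $Q\le\gamma a$, the lower bound on $\hat P$ follows from (8). Otherwise, gradually increase the weights counted in $Q$ by the factor $1+\gamma$. Throughout this change each affected cell has entry at least $v$, row sum at most $32v/\gamma$ and column sum at most $2\delta(N+a)$. The table total is at least $\gamma(N+a)$. By (4), the slope of $G$ in each such cell is at least $\ln(\gamma^2/(64\delta))=4/\gamma$.

The competitor's gain therefore rises by at least $4Q$, and the added weight stays at most $(1+4\gamma)a$. Equation (8) and Lemma 1 complete the proof. ■

For the second estimate, fix $\epsilon\le1/4$ with $1/\epsilon$ an integer. Given $a\ge1$, use the grid of step $\epsilon a/K$, and put

$$\eta=\epsilon^2/700,\qquad \tau=\frac{(\epsilon a)^2}{8(N+a)}.$$

A *linearized program* fixes one row and one grid weight for each of at most $2/\eta+1$ classes. For every other class, it replaces the term $\Phi(y_{\cdot k}+v_{\cdot k})$ in the second form of (2) by the upper bound

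$$\Phi(y_{\cdot k})+\sum_jv_{jk}\ln(y^k/y_{jk}),$$

and requires $v_{jk}=0$ where $y_{jk}=0$. It minimizes the resulting upper bound on $f(c)-G(Y+V)$, subject to $|V|\le(1+\epsilon)a$. By Lemma 4 and the concavity of $\Phi$, this program is convex.

**LEMMA 7.** *If $\rho\le(1-2\epsilon)a$, then either some linearized program has value at most $-\tau$, or some grid vector $c$ with $|c|=(1+\epsilon)a$ has $\Lambda(c)\le-\epsilon a/20$.*

**Proof:** Lemma 2 gives $\Delta((1-\epsilon)a)\le-\tau$. Rounding up and padding, as Lemma 1 permits, gives a grid vector $c$ with $|c|=a$ and $\Lambda(c)\le-\tau$. Let $V$ attain $g(c)$ with one cell per class. Every cell receiving weight is favorable in $Y+V$. Otherwise its column has a cell of positive excess, and by (4) moving a little weight there would raise $G$.

Put $t=\epsilon a$ and $Z=N+a$. Fix the at most $2/\eta$ classes with $x^k>\eta N$ or $c_k>\eta a$. Consider any other class with $c_k>0$. If there is none, the first alternative already holds.

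Let $y$ and $n$ be its final entry and column sum, and put $w=1-y/n$. Favorability gives $o\ge w(Z-n)\ge wZ/2$. By (5), adding $t$ to its cell raises $G$ by at least

$$\frac{wt^2}{8(y+t)}. \tag{9}$$

Suppose that $n\le t/20$. Add weight $t$ of this class to a row with sum at most $Z/2$. Integrating (4) shows that $G$ rises by at least $t\ln(4/3)-\Phi(n,t)>t/20$.

Suppose that $n>t/20$ and $y\le t/40$. Then $w>1/2$, and (9) exceeds $t/20$. In both cases Lemma 1 gives the second alternative.

In the remaining case, every class under consideration has $y>t/40\ge2c_k$. By concavity, its linearization error is at most

$$c_k\left[\ln\frac{n-c_k}{y-c_k}-\ln\frac ny\right]=c_k\ln\left(1+\frac{c_kw}{y-c_k}\right)\le\frac{2c_k^2w}{y}.$$

Let $\lambda$ be the largest $w/y$ among these classes. The errors sum to at most $2\eta a^2\lambda=t^2\lambda/350$. Add $t$ to the cell of a class attaining $\lambda$, and fix that class too. By (9), $G$ rises by at least $t^2\lambda/328$, which covers all the errors. Since $f$ does not rise, the first alternative holds. ■

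**THEOREM 3.** *For every fixed $\epsilon>0$, one can compute, in time polynomial in $m$, $K$ and $\log N$, a number $\hat\rho$ with*

$$(1-\epsilon)\rho-1\le\hat\rho\le\rho .$$

*In particular, $\lfloor\hat\rho\rfloor\le a^*$.*

**Proof:** Test an integer $a\ge1$ as follows. Estimate every linearized program from above to within $\tau/2$. Also apply Lemma 6 on the same grid, with weight $a'=(1+\epsilon)a$ and $\gamma=\epsilon/600$. Accept if one of the former estimates is negative or if $\hat P<-12\gamma a'$.

Acceptance implies $\rho<(1+4\gamma)a'\le(1+2\epsilon)a$. Conversely, $14\gamma a'<\epsilon a/20$, so Lemma 7 shows that the test accepts whenever $\rho\le(1-2\epsilon)a$. In particular, it accepts $2KN$.

Treat $0$ as rejected, and use bisection to find a rejected $a$ with $a+1$ accepted. Then

$$(1-2\epsilon)a\le\rho<(1+2\epsilon)(a+1).$$

So $\hat\rho=(1-2\epsilon)a$ is at least $(1-4\epsilon)\rho-1$. Rescale $\epsilon$. ■

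### 3.4. A limit to further improvement

**THEOREM 4.** *When $m$ and $K$ are part of the input, computing $a^*$ is NP-hard, even with $F_1$ binary and the counts written in unary. Unless P = NP, the guarantee of Theorem 3 cannot be achieved in a number of bit operations polynomial in $m$, $K$, $N$ and $1/\epsilon$.*

**Proof:** In 3-Partition, $3q$ positive integers of total $qB$ are to be divided into $q$ groups of sum $B$. The problem is NP-complete even with $B$ polynomially bounded in $q$ (Garey and Johnson, 1979). We may assume that $q$ is large.

Let $w$ be the vector of the integers divided by $qB$, and put $H=10q^5B^2$. Use the classes $0,1,\dots,3q$. Give $X$ the rows $(H+q,\mathbf 0)$ and $(q,qw)$. Give $Y$ the row $(H,\mathbf 0)$ and $q$ rows $(2,w)$. The column sums agree, and the lead is $q\ln(27/16)$.

Consider additions of weight $t\le q$. The slope of $\mathcal E$ in a cell is the logarithm of the row sum divided by the entry. Put $\lambda=\ln(3q^2B)$. In the initially zero cells the slope is at least $\ln(H/q)>2\lambda$. In all other cells it lies in $[0,\lambda]$.

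Weight of a class $k\ge1$ is therefore best placed in the first row of $X$ and outside the first row of $Y$. There it reduces the lead at a rate above $\lambda$. Class $0$ achieves a rate of at most $\lambda$, so an optimal addition does not use it.

Place each class $k\ge1$ in a single row of $Y$. Let $s_j$ and $v_j$ be the sums of $w_k$ and $c_k$ over the classes placed in row $j$. The lead is

$$C(t)+\sum_{j=1}^q\phi(3+v_j)-\sum_k\Phi(w_k,c_k),$$

where $C(t)=q\ln(27/16)-q\phi(3)-\phi(H+q+t)+\phi(H+q)$. Put

$$\Delta_0(t)=C(t)+q\phi(3+t/q)-\Phi(1,t).$$

By superadditivity of $\Phi$, the lead exceeds $\Delta_0(t)$ by at least

$$\Big[\sum_j\phi(3+v_j)-q\phi(3+t/q)\Big]+\Big[\Phi(1,t)-\sum_j\Phi(s_j,v_j)\Big].$$

Pinsker's inequality bounds this below, for $1\le t\le q$, by

$$\frac{t^2}{2(3q+t)}\Big\|\frac vt-\frac{\mathbf 1}q\Big\|_1^2+\frac{t}{2(1+t)}\Big\|s-\frac vt\Big\|_1^2\ \ge\ \frac1{16q}\Big\|s-\frac{\mathbf 1}q\Big\|_1^2 .$$

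If a partition exists, then $c=tw$ attains $\Delta_0(t)$, so $\Delta=\Delta_0$ on $[1,q]$. If none exists, then $\|s-\mathbf 1/q\|_1\ge2/(qB)$, so $\Delta\ge\Delta_0+1/(4q^3B^2)$ there.

On $[1,q]$,

$$-\Delta_0'(t)=\ln\frac{(H+q+t)(1+t)}{t(3+t/q)}\in[2,\ln(2H)].$$

Also $\Delta_0(1)=q\ln(27/16)-O(\ln H)$ lies in $(0,q)$. So $\Delta_0$ has a root $t_0\in(1,1+q/2)$, which can be approximated by bisection. If a partition exists, $\rho=t_0$. Otherwise $\rho\ge t_0+1/(4q^3B^2\ln(2H))$.

Multiply both tables by $qBJ$, for an integer $J$, to make them integral. The gap in $\rho$ grows linearly in $J$, while the error in Theorem 1 is at most $\mathrm{poly}(q)\sqrt J$. A polynomially large $J$ therefore lets either $a^*$, or $\hat\rho$ with an inverse polynomial $\epsilon$, decide the instance. ■

Table 1 places the new bounds in the counter scheme of Kalles and Morris. Every competitor is examined, since the bounds depend on the whole table and not only on its score.

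*Table 1.* Processing an instance at a node.

```
update the counts and decrease the counter of the node
if the counter is negative
    select the best attribute and restructure as in ID5R
    for each competitor compute a safe number of steps
        (Theorem 2 for two classes, Theorem 3 otherwise)
    set the counter to the least of these numbers
        (or to 0 if the best gain is 0)
    recompute the counters of all restructured nodes
```

## 4. Verification on a family of nodes

Let $X$ have the rows $(n+h,n-h)$ and $(n-h,n+h)$, with $1\le h\le n/2$. Let both rows of $Y$ be $(n,n)$, so that $N=4n$. The columns of $X$ become proportional only when its two diagonal products agree, which gives $a_0=4h$.

Apply Lemma 3 with $u=h+s$ and $v=h-s$, where $|s|\le h$. The two final tables have the same pair of row sums, and

$$\Lambda(u,v)=\chi(n)-\chi(n+h),\qquad \chi(z)=\phi(z+s)+\phi(z-s)-2\phi(z).$$

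Since $\chi'(z)=\ln(1-s^2/z^2)\le0$, this is nonnegative, and it vanishes at $s=0$. Hence $\rho=2h$. Table 2 evaluates this formula and (1).

*Table 2.* Guaranteed numbers of steps for $N=40{,}000$.

| $h$ | Bound (1) | Horizon $\rho$ |
|---|---|---|
| 100 | 0 | 200 |
| 500 | 4 | 1,000 |
| 2,000 | 65 | 4,000 |

A better continuity estimate cannot close this gap. The lead above is at most $4h^2/n$, by $d(w,z)\le(w-z)^2/z$. Put $q=\lceil3h^2/n\rceil$, and replace $X$ by the table with rows $(q,0)$, $(0,q)$ and $(2n-q,2n-q)$. The lead becomes $2q\ln2$, which is larger. Yet $2q$ instances can balance the two pure rows while giving $F_2$ a positive gain.

So any generally valid bound that depends only on $N$ and the score difference, and is nondecreasing in the latter, is below $2q$ at both nodes. For $h=\lfloor\sqrt n\rfloor$ it is at most $5$, whereas the original node has horizon $2\lfloor\sqrt n\rfloor\approx\sqrt N$.

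## 5. Discussion

Kalles and Morris observed that their bound is pessimistic when a competitor runs out of empty buckets, an effect they called folding. The function $g$ optimizes over the buckets that actually exist, so the horizon includes this effect.

They also asked about other selection criteria. Theorem 2 holds for the Gini index as well. Take $\Phi(p,n)=pn/(p+n)$ and define $G$ by the first form of (2). Then $G(X)=\sum_ix_i(q_i-q)^2$, where $q_i$ and $q$ are the positive fractions in row $i$ and overall. The addition in Lemma 1 multiplies the gain by $|W|/(|W|+|c|)$, and adding a class to the row where its fraction is highest cannot lower the gain. So Lemma 1 holds. The proofs of Lemma 3 and Theorem 2 then carry over, except that the polynomial attached to (6) has degree at most six.

The results have several limits:

- If some combinations of values cannot occur, the guarantees remain safe but need not be close to optimal.
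- For whole instances, exactness is proved only in the binary case of Theorem 2. Elsewhere the error of Theorem 1 remains, so we do not claim to exceed (1) at every node. An implementation can take the larger of the two bounds.
- The exponent in the running time of Theorem 3 is $2^{O(1/\epsilon)}$. That theorem settles approximability, but it is not a practical algorithm.
- No timing experiments were carried out, and the cost of updating counts and restructuring the tree is unchanged.

## 6. Conclusion

The time for which an information-gain choice between nominal attributes must persist can be computed almost optimally from the count tables. For fractional instances, the two-class problem is solved to within one instance in near-linear time. The general problem has a polynomial-time approximation scheme, up to one instance, and no fully polynomial one unless P = NP. The guarantees transfer to whole instances with an explicit additive error.
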